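# Staircase Subspaces and the Limits of the Bilinear Triangular Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolinsky and Zuk proved that, for positive definite $A$ and $\Lambda$, the equation $\Lambda=L+U+UAL$ has at most one solution with $U$ strictly upper triangular and $L$ lower triangular. A direct algorithm finds it or certifies that none exists. We ask how far this extends when $U$ ranges over a subspace of matrices and $L$ over its orthogonal complement.

For arbitrary real data, generic uniqueness and the existence of a rational solution formula each hold exactly for the staircase subspaces. For symmetric positive definite data, the same criterion governs generic uniqueness for sparsity patterns and for subspaces supported in an off-diagonal block, but not for all subspaces.

Finally, we give two lower bounds for positive definite data and patterns inside the strict upper triangle. There can be $2^{\Omega(n^2)}$ nondegenerate real solutions, which is optimal up to the constant in the exponent. Deciding existence is NP-hard, already for a single superdiagonal.

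**Keywords.** bilinear triangular decomposition, matrix subspaces, Ferrers patterns, direct algorithms, NP-hardness

**MSC codes.** 15A23, 15A24, 58E05, 68Q17

## 1. Introduction

We consider the bilinear decomposition
$$\Lambda=L+U+UAL,\qquad U\in\mathcal V,\quad L\in\mathcal V^\perp, \tag{1.1}$$
where $A$ and $\Lambda$ are given and $\mathcal V$ is a linear space of real matrices. Dolinsky and Zuk [2, Section 5] introduced it for the strictly upper triangular matrices and symmetric positive definite (SPD) pairs $(A,\Lambda)$. They showed that a solution is unique when it exists, and that an $O(n^3)$ elimination computes it or certifies nonexistence. They also identified $U$ with a component of their inverse decomposition, which is unique for every subspace containing no nonzero positive semidefinite matrix. One may therefore hope that (1.1) is equally flexible.

Our main result is that, for arbitrary real data, triangular structure is forced. Call $\mathcal V$ a *staircase* if, in suitable orthonormal bases for rows and columns, it is a sparsity pattern with nested rows. For a staircase, elimination gives a unique solution for generic data. Every other subspace has several real solutions on an open set of data, and no rational solution formula.

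The proof rests on a basis-free version of an elementary fact. A zero-one matrix whose rows are not nested contains a $2\times2$ permutation submatrix, the site of an interchange in the sense of Ryser [9]. For a general subspace we find a substitute as a critical point of a function on a product of projective spaces, using a deformation argument of Lusternik–Schnirelmann type.

Products of factors from prescribed subspaces were studied by Huhtanen [5]. Approximation by a product of two factors with prescribed supports is NP-hard [7], but there the supports need not be complementary and no definiteness is imposed. Closures of matrix spaces in Grassmannians were studied in [8, 3]. Staircases give Schubert varieties, and the easy half of our theorem is what Schubert duality predicts. For the inverse decomposition with graph patterns, rationality is equivalent to chordality [1]. None of these results is used below.

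We then return to SPD pairs and prove the same criterion for generic uniqueness in two classes of subspaces: sparsity patterns, and subspaces of an off-diagonal block. Some restriction is needed, since the skew-symmetric matrices are an exception. For patterns, we produce solutions from the bounded chambers of a hyperplane arrangement, by an argument familiar from Varchenko [11].

Finally, we measure how much can be lost by deleting cells from the pattern of [2]. Uniqueness can give way to $2^{\Omega(n^2)}$ real solutions on an open set of SPD pairs. The construction adapts Strassen's degeneration of the matrix multiplication tensor [10]. The existence problem, solved in cubic time in [2], becomes NP-hard.

**Outline.** Section 2 proves the classification for arbitrary real data. Section 3 treats SPD pairs. Section 4 contains the two lower bounds, and Section 5 lists what remains open.

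## 2. Classification Theorem

In this section $\Lambda\in\mathbb R^{p\times q}$ and $A\in\mathbb R^{q\times p}$ are arbitrary, and $\mathcal V\subset\mathbb R^{p\times q}$. Orthogonality refers to the Frobenius inner product, and $\Pi$ is the orthogonal projection onto $\mathcal V$. We write $[p]=\{1,\dots,p\}$.

A *pattern* is a set $P\subset[p]\times[q]$, and $\mathbb R^P$ is the space of matrices supported on it. Put
$$P_i=\{j:(i,j)\in P\},\qquad Q_j=\{i:(i,j)\notin P\}.$$
The pattern is *nested* if the sets $P_i$ are totally ordered by inclusion. A *staircase* is a space $O_1\mathbb R^PO_2$ with $P$ nested and $O_1,O_2$ orthogonal.

Solutions of (1.1) are always real. A solution is *nondegenerate* if the derivative of $(U,L)\mapsto L+U+UAL$ on $\mathcal V\times\mathcal V^\perp$ is invertible there. By the implicit function theorem, nondegenerate solutions persist under small changes of the data. A *direct algorithm* is a fixed finite sequence of the operations $+,-,\times,\div$, so its output is a rational function of its input.

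**Theorem 2.1 (Classification).** *Let $\mathcal V\subset\mathbb R^{p\times q}$ be a linear subspace.*

**(i)** *If $\mathcal V$ is a staircase, there is a polynomial $\delta$ with $\delta(0,0)\ne0$ such that (1.1) has exactly one solution whenever $\delta(A,\Lambda)\ne0$. A direct algorithm computes it.*

**(ii)** *Otherwise, (1.1) has at least two solutions for all $(A,\Lambda)$ in a nonempty open set. Moreover, no rational function of $(A,\Lambda)$ solves (1.1) on any nonempty open set.*

The obstruction in part (ii) is the following. A *switch* of $\mathcal V$ consists of unit vectors $x\in\mathbb R^p$, $y\in\mathbb R^q$ and a number $0<\mu<1$ such that $U_0=\Pi(xy^\top)$ satisfies
$$U_0y=\mu x,\qquad U_0^\top x=\mu y. \tag{2.1}$$
For a pattern with a permutation submatrix in rows $i,k$ and columns $j,l$, one can take $x=(e_i+e_k)/\sqrt2$, $y=(e_j+e_l)/\sqrt2$ and $\mu=1/2$.

**Lemma 2.2 (Switching).** *A subspace with no switch is a staircase.*

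*Proof.* We use induction on $p+q$. If $p=1$ or $q=1$, every subspace is a staircase, so let $p,q\ge2$.

On the compact manifold $M=\mathbb P(\mathbb R^p)\times\mathbb P(\mathbb R^q)$, with points represented by unit vectors, define
$$h(x,y)=\|\Pi(xy^\top)\|_F^2\in[0,1].$$
With $U_0=\Pi(xy^\top)$, its derivative along $\dot x\perp x$, $\dot y\perp y$ is $2\dot x^\top U_0y+2x^\top U_0\dot y$. Hence a critical point satisfies (2.1) with $\mu=x^\top U_0y=h(x,y)$. By hypothesis, $h$ has no critical value in $(0,1)$.

The sets $Z_1=h^{-1}(1)$ and $Z_0=h^{-1}(0)$ parametrize the rank-one matrices in $\mathcal V$ and in $\mathcal V^\perp$. For $Z\subset M$, let $\mathcal D(Z)$ be the set of $(a,b)\in[p]\times[q]$ such that $Z$ meets $\mathbb P(F)\times\mathbb P(G)$ for *all* subspaces with $\dim F=a$ and $\dim G=b$.

*Step 1: A topological alternative.* We claim that for every $(a,b)$,
$$(a,b)\in\mathcal D(Z_1)\quad\text{or}\quad(p+1-a,\,q+1-b)\in\mathcal D(Z_0). \tag{2.2}$$
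Otherwise there are products $N=\mathbb P(F)\times\mathbb P(G)$ and $N'=\mathbb P(F')\times\mathbb P(G')$, of these two respective types, such that $N$ misses $Z_1$ and $N'$ misses $Z_0$. For some $0<\eta<1/2$ we then have $h\le1-\eta$ on $N$ and $h\ge\eta$ on $N'$.

The gradient of $h$ is bounded away from zero on the compact set $\{\eta\le h\le1-\eta\}$. The flow of $-\nabla h$ therefore carries $N$ into $\{h<\eta\}$ in finite time, and so off $N'$.

On the other hand, $N$ and $N'$ have complementary dimensions. After rotating $F$ and $G$, both $F\cap F'$ and $G\cap G'$ are lines, and $N$ meets $N'$ transversally in one point. This contradicts the homotopy invariance of the intersection number modulo 2 [4, Chapter 2].

*Step 2: Both $\mathcal V$ and $\mathcal V^\perp$ are spanned by rank-one matrices.* For $Z\subset M$, let $\mathcal Z$ be the span of the matrices $xy^\top$ with $(x,y)\in Z$. We show that
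$$\dim\mathcal Z\ge|\mathcal D(Z)|. \tag{2.3}$$
Let $k_a$ be the number of $b$ with $(a,b)\in\mathcal D(Z)$. These are the $k_a$ largest elements of $[q]$. We construct a flag $\mathbb R^p=F_p\supset\dots\supset F_0=\{0\}$, and write $\mathcal Z_a$ for the space of matrices in $\mathcal Z$ with range in $F_a$.

Given $F_a$, consider the span of all $y$ such that $(x,y)\in Z$ for some $x\in F_a$. If $k_a\ge1$, this span meets every subspace of dimension $q-k_a+1$ nontrivially, so its dimension is at least $k_a$. Choose $k_a$ such pairs $(x,y)$ with linearly independent vectors $y$. Choose a nonzero $\xi\in F_a$ orthogonal to none of the chosen $x$, and set $F_{a-1}=F_a\cap\xi^\perp$.

The map $X\mapsto X^\top\xi$ on $\mathcal Z_a$ has kernel $\mathcal Z_{a-1}$ and rank at least $k_a$. Summing over $a$ gives (2.3).

By (2.2), $|\mathcal D(Z_1)|+|\mathcal D(Z_0)|\ge pq$. Since $\dim\mathcal V+\dim\mathcal V^\perp=pq$, inequality (2.3) shows that both spaces are spanned by their rank-one elements.

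*Step 3: A full row or an empty column.* Apply (2.2) with $(a,b)=(p,1)$.

In the first case, for every $y\neq0$ there is $x\ne0$ with $xy^\top\in\mathcal V$. Take a basis $\{x_ky_k^\top\}$ of $\mathcal V^\perp$, and choose $y$ orthogonal to no $y_k$. The corresponding $x$ satisfies $(x^\top x_k)(y^\top y_k)=0$, so $x\perp x_k$ for all $k$. Thus $xz^\top\in\mathcal V$ for every $z\in\mathbb R^q$.

In the second case, for every $x\ne0$ there is $y\ne0$ with $xy^\top\in\mathcal V^\perp$. The same argument, applied to a rank-one basis of $\mathcal V$, gives $y\ne0$ such that $zy^\top\in\mathcal V^\perp$ for every $z\in\mathbb R^p$.

After an orthogonal change of basis, $\mathcal V$ is therefore obtained from a smaller space $\mathcal V'$ by adjoining either an unconstrained row or a zero column. A switch of $\mathcal V'$, padded with a zero, would be a switch of $\mathcal V$. By induction $\mathcal V'$ is a staircase, and hence so is $\mathcal V$. ∎

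*Proof of Theorem 2.1.*

*Step 1: Elimination for staircases.* The substitution $(U,L,\Lambda)=O_1(U',L',\Lambda')O_2$, $A'=O_2AO_1$ preserves (1.1). We may therefore take $\mathcal V=\mathbb R^P$ with $P$ nested. Grouping the cells of $P$ by rows and the other cells by columns, (1.1) becomes
$$U_{i,P_i}\,(I+AL)_{P_i,P_i}=\Lambda_{i,P_i},\qquad (I+UA)_{Q_j,Q_j}\,L_{Q_j,j}=\Lambda_{Q_j,j}. \tag{2.4}$$

Since $P$ is nested, the rows and columns can be put in a single list in which column $j$ precedes row $i$ exactly when $(i,j)\in P$. The first system in (2.4) is linear in row $i$ of $U$, and its coefficients involve only earlier columns of $L$. The second is linear in column $j$ of $L$, and its coefficients involve only earlier rows of $U$.

Solve the systems in this order. Inductively, each determinant is a rational function of $(A,\Lambda)$ that is defined and equal to $1$ at the origin. This proves (i). For the strict upper triangle, the procedure is the backward elimination of [2].

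*Step 2: Two solutions.* Suppose $\mathcal V$ is not a staircase. Take a switch from Lemma 2.2, and put
$$L_0=xy^\top-U_0\in\mathcal V^\perp,\qquad A_0=-\frac{yx^\top}{\mu(1-\mu)}.$$
By (2.1),
$$U_0\,yx^\top L_0=\mu(1-\mu)\,xy^\top. \tag{2.5}$$
Hence $\theta(U_0,L_0)$ and $(1-\theta)(U_0,L_0)$ both solve (1.1) for the data $A_0$ and $\Lambda_0=\theta(1-\theta)xy^\top$.

The Jacobian determinant at $\theta(U_0,L_0)$ is a polynomial in $\theta$ that is nonzero at $\theta=0$. For all but finitely many $\theta$, the two solutions are thus distinct and nondegenerate. They persist on an open set of data.

*Step 3: No rational formula.* Let $\Phi(A,U,L)=(A,\,L+U+UAL)$, a polynomial map between spaces of equal dimension. Suppose that $\rho$ is a rational map, with common denominator $d$, such that $\Phi\circ\rho=\mathrm{id}$ on a nonempty open set.

Then $\rho$ has invertible derivative on that set, so its image is open, and $\rho\circ\Phi=\mathrm{id}$ on the image. After clearing denominators this is a polynomial identity, so it holds wherever $d\circ\Phi\ne0$. Every pair with $d(A,\Lambda)\ne0$ then has at most one solution, contrary to Step 2. ∎

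## 3. Positive Definite Pairs

From now on $A$ and $\Lambda$ are symmetric of order $n$, and open sets are taken within the symmetric pairs. For $n\ge2$ these form a proper subspace of all pairs, so Theorem 2.1(ii) does not apply directly.

For $\mathcal W\subset\mathbb R^{p\times q}$ and $n\ge p+q$, the *corner space* $\mathcal W^{(n)}$ consists of the $n\times n$ matrices whose upper right $p\times q$ block lies in $\mathcal W$ and whose other entries vanish. Its elements are strictly upper triangular.

For data near $(0,0)$, equation (1.1) has a unique solution near $(0,0)$. It is real analytic in the data, and we call it the *principal solution*.

**Theorem 3.1 (Patterns and corner spaces).** *Let $\mathcal V\subset\mathbb R^{n\times n}$ be a pattern space or a corner space.*

**(i)** *If $\mathcal V$ is a staircase, every SPD pair outside a proper algebraic subset of the symmetric pairs has exactly one solution. A direct algorithm computes it.*

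**(ii)** *Otherwise, all SPD pairs in a nonempty open set have at least two solutions. Moreover, the restriction of the principal solution to SPD pairs is not rational.*

We first eliminate $L$. Equation (1.1) gives $(I+UA)(I+LA)=I+\Lambda A$. For an SPD pair the right side is invertible, and hence so is $I+UA$. This is the regularity lemma of [2], which does not need triangularity.

For any data, including rectangular data, and wherever $I+UA$ is invertible,
$$L+U+UAL-\Lambda=(I+UA)\big(L-\mathcal L(U)\big),\qquad \mathcal L(U)=(I+UA)^{-1}(\Lambda-U). \tag{3.1}$$
Solutions in this region correspond to the zeros of $\Pi\circ\mathcal L$ on $\mathcal V$. Differentiating (3.1) shows that a solution is nondegenerate exactly when the corresponding zero is.

**Lemma 3.2 (Realization by SPD pairs).** *Let $\mathcal W\subset\mathbb R^{p\times q}$, $C\in\mathbb R^{p\times q}$, $D\in\mathbb R^{q\times p}$ and $H\in\mathbb R^{q\times q}$. Assume that either*

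**(a)** *$n=p+q$ and $H=2I+DC$, or*

**(b)** *$n\ge p+2q$.*

*Then there is an SPD pair for which the solutions of (1.1) with $\mathcal V=\mathcal W^{(n)}$ correspond bijectively to those of*
$$\Pi_{\mathcal W}\big(C-X(I+DX)^{-1}H\big)=0,\qquad X\in\mathcal W,\quad\det(I+DX)\ne0. \tag{3.2}$$
*The correspondence preserves nondegeneracy. For rational $C,D,H$, the pair is rational and computable in polynomial time.*

*Proof.* In case (a), put $c=1+\|C\|_F^2+\|D\|_F^2$ and
$$A=\begin{pmatrix}cI&D^\top\\D&I\end{pmatrix},\qquad \Lambda=\begin{pmatrix}cI&C\\C^\top&I\end{pmatrix},\qquad U=\begin{pmatrix}0&X\\0&0\end{pmatrix}.$$
Schur complements show that $A$ and $\Lambda$ are SPD. We have $\det(I+UA)=\det(I+DX)$, and the upper right block of $\mathcal L(U)$ is
$$(I+XD)^{-1}(C-2X)=C-X(I+DX)^{-1}(2I+DC). \tag{3.3}$$
The claim follows from (3.1).

In case (b), append $n-p-q\ge q$ zero rows to the matrices of $\mathcal W$. Then apply (a) with
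$$\tilde D=\begin{pmatrix}D&I&0\end{pmatrix},\qquad \tilde C=\begin{pmatrix}C\\H-2I-DC\\0\end{pmatrix}.$$
The product $DX$ is unchanged, and $2I+\tilde D\tilde C=H$. ∎

*Proof of Theorem 3.1.* Part (i) follows from Theorem 2.1(i), because $\delta(0,0)\ne0$. We prove (ii) in four steps.

*Step 1: Reduction of irrationality to a line.* Suppose the principal solution $z$ is rational on SPD pairs. By analyticity, $d\,z=\nu$ on all small symmetric pairs, where $d\not\equiv0$ and $\nu$ are polynomial.

Fix a symmetric pair $\omega$, and choose a symmetric pair $\omega'$ with $d(\omega')\ne0$. Let $\varepsilon^kd_k(s)$ be the lowest nonzero term in $\varepsilon$ of $d(s\omega+\varepsilon\omega')$. Comparing coefficients of $\varepsilon^k$ shows that $d_k(s)z(s\omega)$ is polynomial in $s$. It therefore suffices to find one line of symmetric pairs through the origin on which $z$ is not rational.

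*Step 2: Corner spaces.* Let $\mathcal V=\mathcal W^{(n)}$. After appending zero rows to $\mathcal W$ we may assume $n=p+q$. The space $\mathcal W$ is not a staircase, since otherwise $\mathcal V$ would be one.

Take the data $(A_0,\Lambda_0)$ and the two nondegenerate solutions constructed for $\mathcal W$ in Section 2. Excluding finitely many more values of $\theta$, we may assume that $I+UA_0$ is invertible at both. Set $C=\Lambda_0$, $D=2A_0$ and $X=U/2$. By (3.1), (3.3) and Lemma 3.2(a), some SPD pair has two nondegenerate solutions.

Next, consider the symmetric pairs with zero diagonal blocks and $A_{12}=\Lambda_{12}=s\,xy^\top$. By (2.5), the principal solution has $U_{12}=\theta U_0$, $L_{12}=\theta L_0$, $L_{21}=s\,yx^\top$ and zero diagonal blocks, where
$$\theta+s\mu(1-\mu)\theta^2=s.$$
The discriminant $1+4\mu(1-\mu)s^2$ is not a square in $\mathbb R(s)$, so $\theta$ is not rational in $s$.

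*Step 3: Two solutions for a pattern.* Let $\mathcal V=\mathbb R^P$ with $P$ not nested. Let $E=\mathbf 1\mathbf 1^\top$ and $(A,\Lambda)=(aE,bE)$. With $u=U\mathbf 1$ and $\ell=L^\top\mathbf 1$, equation (1.1) reads $U+L=bE-a\,u\ell^\top$. Its solutions correspond bijectively to those of
$$u_i\Big(1+a\sum_{j\in P_i}\ell_j\Big)=b|P_i|,\qquad \ell_j\Big(1+a\sum_{i\in Q_j}u_i\Big)=b|Q_j|. \tag{3.4}$$
A nondegenerate solution of (3.4) gives a nondegenerate solution of (1.1). Indeed, a kernel vector $(\dot U,\dot L)$ induces a kernel vector $(\dot u,\dot\ell)$ for (3.4), and $\dot u=\dot\ell=0$ forces $\dot U+\dot L=0$.

Take $a=b=1$ and $J=\{j:Q_j\ne\emptyset\}$. For $j\notin J$ the second equation is simply $\ell_j=0$. On $\mathbb R^J$ define
$$f_0(t)=1-\sum_{j\in J}t_j,\qquad f_i(t)=1-\sum_{j\notin P_i}t_j\quad(i\in[n]),$$
$$\Psi(t)=\log|f_0|+\sum_{j\in J}|Q_j|\log|t_j|+\sum_{i=1}^n|P_i|\log|f_i|.$$
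The zero sets of $f_0$, the $f_i$ and the $t_j$ divide $\mathbb R^J$ into open chambers. On each chamber, $\Psi$ has negative definite Hessian. On a bounded chamber it tends to $-\infty$ at the boundary, because every wall has positive weight (if $P_i=\emptyset$, then $f_i=f_0$). Each bounded chamber thus contains a nondegenerate critical point.

The substitution $\ell_j=t_j/f_0$ is a diffeomorphism from $\{f_0\ne0\}$ onto its image. The first group in (3.4) gives $u_i=|P_i|f_0/f_i$. The second group then becomes $t_j\,\partial_j\Psi=0$ for $j\in J$. Distinct bounded chambers therefore give distinct nondegenerate solutions.

One bounded chamber is the simplex $\{f_0>0,\ t_j>0\text{ for all }j\in J\}$. To find another, choose rows $i,k$ and columns $j\in P_k\setminus P_i$, $l\in P_i\setminus P_k$. Consider the polyhedron
$$f_i>0,\quad f_k>0,\quad f_0<0,\qquad t_c>0\ \ (c\notin P_i\cap P_k),\qquad t_c<0\ \ (c\in J\cap P_i\cap P_k).$$
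It is nonempty: take $t_j=t_l=3/4$ and the other coordinates small, with the required signs. It is bounded, since the positive coordinates sum to less than $2$ and all coordinates sum to more than $1$. It therefore contains a second bounded chamber.

The pair $(E,E)$ thus has two nondegenerate solutions. It lies in the closure of the SPD pairs, so both solutions persist on a nonempty open set of SPD pairs.

*Step 4: Irrationality for a pattern.* Form a directed graph whose vertices are the rows and the columns. It has an edge from row $i$ to column $j$ if $(i,j)\in P$, and the reverse edge otherwise. Let $d_v$ be the out-degree of $v$.

Take $(a,b)=(s,-s)$, and put $\zeta=-s(u,\ell)$ along the principal solution. Then (3.4) becomes
$$\zeta_v=d_vs^2+\zeta_v\sum_{v\to w}\zeta_w,\qquad \zeta_v(0)=0. \tag{3.5}$$
By induction on the order, all Taylor coefficients of every $\zeta_v$ are nonnegative.

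The rows $i,k$ and columns $j,l$ of Step 3 form a directed cycle. Let $\mathcal K$ be the set of vertices reachable from it, and let $r$ be the smallest radius of convergence of $\zeta_w$ over $w\in\mathcal K$.

Each $w\in\mathcal K$ has an in-neighbor $v\in\mathcal K$. For $0<s<r$, equation (3.5) at $v$ gives $\zeta_v\big(1-\sum_{v\to w'}\zeta_{w'}\big)>0$, and hence $\zeta_w(s)<1$. By nonnegativity of the coefficients, $|\zeta_w|<1$ on the complex disc $|s|<r$.

On the cycle we have $\zeta_w(s)\ge s^2$, so $r\le1$. A rational function with finite radius of convergence $r$ has a pole on $|s|=r$, and cannot be bounded on the disc. Some $\zeta_w$ is therefore not rational. ∎

**Example 3.3 (An exception for symmetric data).** Let $n\ge2$, and let $\mathcal V$ be the space of skew-symmetric matrices. It contains no rank-one matrix, so it is not a staircase. For an SPD pair, $\mathcal L(U)$ is symmetric exactly when $(\Lambda-U)(I-AU)=(I+UA)(\Lambda+U)$. This simplifies to
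$$(I+\Lambda A)U+U(I+A\Lambda)=0.$$
Both coefficients of this Sylvester equation have positive spectrum, so $U=0$. Every SPD pair thus has the unique solution $(0,\Lambda)$, and Theorem 3.1(ii) does not extend to all subspaces.

## 4. Number of Solutions and Complexity

Both patterns in this section lie in the strict upper triangle. Each is obtained from the setting of [2] by transferring some cells from $U$ to $L$.

### 4.1. Many real solutions

**Theorem 4.1 (Number of solutions).**

**(i)** *For every $n\ge11$ there are a pattern inside the strict upper triangle and a nonempty open set of SPD pairs on which (1.1) has at least $2^{(n-11)^2/144}$ nondegenerate solutions.*

**(ii)** *For any subspace of $\mathbb R^{n\times n}$ and any data, (1.1) has at most $2^{n^2}$ nondegenerate solutions.*

*Proof.* Part (ii) is Bézout's bound for $n^2$ equations of degree at most two in $n^2$ unknowns.

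For (i), let $m=\lfloor(n-6)/12\rfloor$. Index rows and columns by $\{-m,\dots,m\}$, and let
$$R=\{(i,j):|i+j|\le m\},\qquad |R|=3m^2+3m+1.$$
The map $\sigma(i,k)=(k,-i-k)$ permutes $R$. Its cube is the identity and its only fixed point is $(0,0)$, so it has $m^2+m+1$ orbits. Write $\Pi_R$ for the projection onto $\mathbb R^R$.

*Step 1: A model system.* We find $T$ such that
$$\Pi_R\big(X(T-Y)\big)=0,\qquad \Pi_R\big(Y(T-X)\big)=0,\qquad X,Y\in\mathbb R^R, \tag{4.1}$$
has at least $2^{m^2+m+1}$ nondegenerate solutions. Following the idea of Strassen [10], we use quadratic weights:
$$w(i,j)=2ij+\tfrac12(i^2+j^2),\qquad w(i,k)+w(k,j)+w(i,j)=(i+j+k)^2.$$
For $\tau>0$, define $T\in\mathbb R^R$ by $T_{ij}=\tau^{w(i,j)}$. Write $X_{ij}=T_{ij}x_{ij}$ and $Y_{ij}=T_{ij}y_{ij}$. After multiplication by $\tau^{w(i,j)}$, the first equation of (4.1) at $(i,j)\in R$ is
$$\sum_{k:\,(i,k),(k,j)\in R}\tau^{(i+j+k)^2}\,x_{ik}(1-y_{kj})=0.$$
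The second equation is the same with $x$ and $y$ exchanged.

These equations are polynomial in $\tau$. The index $k=-i-j$ always occurs in the sum, and $(i,j)\mapsto(i,-i-j)$ permutes $R$. At $\tau=0$ the system is therefore
$$x_e(1-y_{\sigma e})=0,\qquad y_e(1-x_{\sigma e})=0\qquad(e\in R).$$

Every $\sigma$-invariant function $\chi:R\to\{0,1\}$ gives a solution $x=y=\chi$. The linearized equations at $e$ are $\dot x_e=\dot y_e=0$ if $\chi(e)=0$, and $\dot x_{\sigma e}=\dot y_{\sigma e}=0$ if $\chi(e)=1$. All these solutions are thus nondegenerate, and they persist for small $\tau>0$. Fix such a $\tau$.

*Step 2: Realization by an SPD pair.* Let $\mathcal W=\{\operatorname{diag}(X,Y):X,Y\in\mathbb R^R\}$, so that $p=q=4m+2$ and $n\ge p+2q$. Put
$$W=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad \hat T=\operatorname{diag}(T,T),\qquad C=0,\quad D=\varepsilon W,\quad H=\hat T+\varepsilon^{-1}W.$$
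For $Z=\operatorname{diag}(X,Y)$ in a bounded set and small $\varepsilon$,
$$(I+\varepsilon WZ)^{-1}=\big(I-\varepsilon^2(WZ)^2\big)^{-1}(I-\varepsilon WZ).$$
The matrix $(WZ)^2$ is block diagonal. Hence the block diagonal part of $Z(I+DZ)^{-1}H$ is
$$Z\big(I-\varepsilon^2(WZ)^2\big)^{-1}(\hat T-WZW).$$

This expression is analytic at $\varepsilon=0$, where it equals $\operatorname{diag}\big(X(T-Y),\,Y(T-X)\big)$. For small $\varepsilon>0$, the solutions of Step 1 thus give at least $2^{m^2+m+1}$ nondegenerate solutions of (3.2). Lemma 3.2(b) transfers them to an SPD pair, and they persist in a neighborhood of it. Finally,
$$m^2+m+1\ge\left(m+\tfrac12\right)^2\ge\frac{(n-11)^2}{144}.\qquad∎$$

### 4.2. Deciding existence

**Theorem 4.2 (Hardness).** *Given rational SPD matrices $A,\Lambda$ of order $n=3q$, it is NP-hard to decide whether (1.1) has a solution for the pattern $\{(i,i+2q):i\in[q]\}$.*

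*Proof.* We reduce from PARTITION, which is NP-complete [6]. It asks whether given positive integers $a_1,\dots,a_r$ satisfy $\sum_ia_i\xi_i=0$ for some $\xi\in\{\pm1\}^r$.

Introduce $q=5r+3$ real variables in four layers, with one equation for each variable:

| Layer | Variables | Equations |
|---|---|---|
| 0 | $\xi_1,\dots,\xi_r$ | $\xi_i\cdot0=0$ |
| 1 | $\eta_0,\ \eta_1^\pm,\dots,\eta_r^\pm$ | $\eta_0\big(1+\sum_ia_i\xi_i\big)=1,\quad \eta_i^\pm(2\pm\xi_i)=1$ |
| 2 | $\zeta_0,\dots,\zeta_r$ | $\zeta_0(\eta_0-1)=0,\quad \zeta_i\big(\eta_i^++\eta_i^--\tfrac43\big)=0$ for $i\ge1$ |
| 3 | $\omega_0,\dots,\omega_r$ | $\omega_i\zeta_i=1$ |

Layer 3 forces every $\zeta_i$ to be nonzero. Layers 2 and 1 then force $\sum_ia_i\xi_i=0$ and $4/(4-\xi_i^2)=4/3$, that is, $\xi_i=\pm1$. Conversely, a partition extends to a solution with $\zeta_i=\omega_i=1$.

Rename the variables $x_1,\dots,x_q$. The $k$th equation has the form
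$$x_k\Big(g_k+\sum_jK_{kj}x_j\Big)=c_k,$$
where $K_{kj}\ne0$ only if $j$ is exactly one layer below $k$.

Let $\mathcal W$ be the diagonal matrices, and set $X=\operatorname{diag}(x)$, $C=\operatorname{diag}(c)$ and $D=-K$. Let $H_{kk}=g_k$, let $H_{jk}=1$ when $j$ is one layer below $k$, and let the other entries of $H$ vanish.

The $(k,j)$ entry of $(KX)^s$ vanishes unless $j$ is $s$ layers below $k$. Thus $KX$ is nilpotent, and $I+DX$ is always invertible. Only the powers $s=0,1$ contribute to the diagonal of $(I-KX)^{-1}H$, so
$$\big[X(I+DX)^{-1}H\big]_{kk}=x_k\Big(g_k+\sum_jK_{kj}x_j\Big).$$
The layered system is therefore exactly (3.2). Lemma 3.2(b) with $n=3q$ produces the required SPD pair in polynomial time. ∎

## 5. Conclusion

For arbitrary real data, the bilinear decomposition of [2] is generically unique, and computable by a direct algorithm, for staircase subspaces and no others. For SPD data, the same boundary for generic uniqueness holds among patterns and corner spaces. Beyond it, subpatterns of the strict upper triangle already give $2^{\Omega(n^2)}$ real solutions and an NP-hard existence problem.

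Three questions remain open. We have not classified generic uniqueness for arbitrary subspaces with symmetric data, where Example 3.3 shows that further cases occur. Our positive result is generic, and it does not determine which staircases share the stronger property, proved in [2] for the triangle, of having at most one solution for *every* SPD pair. Finally, Theorem 4.1 places the constant in the exponent of the maximal number of nondegenerate solutions only between $1/144$ and $1$.
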